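# Residual Connections and Normalization Provably Cannot Recover Labels from Weak Features in Linearized GNNs on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual connections and normalization keep the representations of a deep linearized graph neural network (GNN) from collapsing, and residual connections let it reach every vector of a Krylov subspace. We ask how much of the class signal that subspace contains. The setting is the two-class stochastic block model with bounded mean degree, where message passing uses the adjacency matrix or its symmetric normalization. We establish that (a) the best achievable correlation with the labels tends to zero with the strength of the node features, uniformly over depth, width and weights, however far the graph lies above the Kesten–Stigum threshold; (b) the cause is spectral: the limiting spectral measure of the label vector is absolutely continuous with respect to the eigenvalue distribution, so no small set of frequencies, however scattered, carries the labels; (c) the obstruction belongs to the message-passing operator. After degree regularization, the same architecture attains constant correlation from arbitrarily weak features at logarithmic depth, everywhere above the threshold.

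## 1 Introduction

One reason to make a GNN deep is to pool evidence. If each node's features say little about its class, a network with a large receptive field might combine many such features into a good prediction. On sparse random graphs, linearized belief propagation does this above the Kesten–Stigum threshold (Kesten & Stigum, 1966; Krzakala et al., 2013).

Oversmoothing is usually held responsible when standard GNNs fail to profit from depth. Scholkemper et al. (2025) analyzed the two common remedies in linearized GNNs. They showed that batch normalization steers the representations toward a leading eigenspace of the centered operator. They also showed that initial residual connections make exactly the Krylov subspace of the input features reachable. Such a network can apply any polynomial filter, including one that suppresses uninformative leading eigenvectors and collects signal from many places in the spectrum. This raises the question:

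> *Once oversmoothing is prevented, can depth turn weak node features into an informative prediction?*

For both operators treated in that work, we show that on sparse graphs it cannot.

**Our contributions are as follows:**

- We bound the correlation between the labels and the output of every linearized GNN with residual connections and normalization. The bound does not depend on depth, and it vanishes with the feature strength (Theorem 4.1).
- We prove that the spectral measure of the labels is absolutely continuous with respect to the eigenvalue distribution, for every mean degree above one and every level of homophily or heterophily short of perfect (Theorem 4.2).
- We show by contrast that regularizing the degrees removes the obstruction (Proposition 5.1).

## 2 Related Work

**Oversmoothing and the value of depth.** Initial residual connections are used by Klicpera et al. (2019) and Chen et al. (2020). Scholkemper et al. (2025) and Chen et al. (2025) give guarantees against oversmoothing for residual architectures. Wang & Zhang (2022) show that polynomial filters are universal on a fixed graph under spectral non-degeneracy conditions. Wu et al. (2023), Wang et al. (2024) and Chen et al. (2026) analyze graph convolutions on block models with growing degrees. Baranwal (2026) studies a Kesten–Stigum dichotomy for the value of depth on sparse graphs.

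**Spectral methods on sparse graphs.** Extreme eigenvectors of the adjacency matrix and the normalized Laplacian are known to suffer from localization (Krzakala et al., 2013; Kawamoto & Kabashima, 2015). That leaves the interior of the spectrum open. Even excluding every narrow band would not suffice here, because a deep filter can select arbitrarily many bands at once. Working alternatives include the Bethe Hessian (Saade et al., 2014; Stephan & Zhu, 2025; Dong & McKenzie, 2026) and regularized Laplacians (Qin & Rohe, 2013; Dall'Amico et al., 2021). Proposition 5.1 adapts ideas from this line of work.

**Spectra of random trees.** We use the resolvent recursion of Bordenave & Lelarge (2010). Continuous and absolutely continuous spectrum of sparse graphs and Galton–Watson trees is studied by Bordenave et al. (2017), Arras & Bordenave (2023) and in arXiv:2612.26946. Some of our lemmas concern the unlabelled tree alone, and we claim no priority for what they imply about the eigenvalue distribution. Our subject is the label vector, whose correlations extend over the whole tree. The proof also uses Lloyd's (1969) observation that a Cauchy potential acts, on average, like absorption.

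## 3 Notation and Preliminaries

**Data model.** Fix $d>1$ and $\theta\in(-1,1)$. The labels $y\in\{\pm1\}^n$ are independent and uniform. Given $y$, each edge $uv$ is present independently with probability $d(1+\theta y_uy_v)/n$. The Kesten–Stigum threshold is $d\theta^2=1$. In the spirit of Deshpande et al. (2018), the features are
$$X^{(0)}=\varepsilon\,y\,w^\top+\Xi\in\mathbb R^{n\times k_0}.$$
Here $k_0$ is fixed, $w$ is a unit vector, $\varepsilon>0$, and $\Xi$ has independent standard Gaussian entries.

**Operators.** Let $\kappa\in\{0,1\}$, $q_v=\max(\deg v,1)^\kappa$, $Q=\operatorname{diag}(q_v)$ and
$$A=Q^{-1/2}A_{\rm adj}Q^{-1/2}.$$
Thus $\kappa=0$ gives the adjacency matrix and $\kappa=1$ its symmetric normalization.

**Linearized GNNs.** We allow layers of arbitrary width of the form
$$X^{(t+1)}=\operatorname{Norm}_t\Big(\sum_{j\le t}\big(AX^{(j)}W_1^{(t,j)}+X^{(j)}W_2^{(t,j)}\big)+\mathbf 1b_t^\top\Big).\tag{1}$$
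The map $\operatorname{Norm}_t$ sends each column $x$ to $\alpha x+\beta\mathbf 1$, with scalars that may depend on the data. This covers initial and ordinary residual connections, BatchNorm, GraphNorm and PairNorm. By induction, every affine readout of $X^{(L)}$ lies in
$$\operatorname{Kr}_L=\operatorname{Span}\{A^lx:\ 0\le l\le L,\ x=\mathbf 1\text{ or }x\text{ a column of }X^{(0)}\}.$$

**Spectral measures.** Let $(\lambda_i,\psi_i)$ be orthonormal eigenpairs of $A$. Define the deterministic weak limits
$$\mu=\lim_n\frac1n\sum_i\delta_{\lambda_i},\qquad \mu_y=\lim_n\frac1n\sum_i\langle y,\psi_i\rangle^2\delta_{\lambda_i}.$$
Their existence is recalled in Appendix A. They describe how the feature noise and the labels, respectively, are spread over the graph frequencies.

## 4 Main Results: The Limits of Depth

All proofs are in Appendix B.

### 4.1 No depth compensates for weak features

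**Theorem 4.1.** *Let $d>1$, $|\theta|<1$ and $\kappa\in\{0,1\}$. For every $L$ and $\varepsilon$, the quantity*
$$\max_{0\ne x\in\operatorname{Kr}_L}\frac{\langle x,y\rangle^2}{\|x\|^2\|y\|^2}$$
*converges in probability, as $n\to\infty$, to a constant $R_L(\varepsilon)$. Moreover,*
$$\lim_{\varepsilon\to0}\ \sup_{L\ge0}R_L(\varepsilon)=0.$$

Equivalently, the smallest mean squared error of a network (1), which is at least $1-R_L(\varepsilon)$, approaches that of the zero predictor. The theorem holds even for weights chosen with knowledge of all labels, so no initialization or training procedure avoids it. It also holds when $d\theta^2$ is arbitrarily large.

### 4.2 No small set of frequencies carries the labels

**Theorem 4.2.** *Under the same assumptions, $\mu_y\ll\mu$. With $g=d\mu_y/d\mu$,*
$$\sup_LR_L(\varepsilon)\le\int\frac{\varepsilon^2g}{1+\varepsilon^2g}\,d\mu_y.\tag{2}$$

Thus a filter that keeps a fixed share of the label signal must keep a fixed share of the noise, whatever its degree.

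The difficulty is that $\mu_y$ is formally a sum over distances $r$, with about $d^r$ terms of weight $\theta^r$ at distance $r$. Cauchy–Schwarz makes this sum converge only when $d\theta^2<1$. Above that threshold we proceed in three steps.

1. Near almost every frequency, a randomized version of the resolvent of a subtree has a Cauchy component.
2. This component can be replaced by an absorbing potential without changing the average response to the labels. Conservation of energy then bounds the label signal arriving from far away.
3. We expand along a path until this bound applies. The paths on which it never applies have summable total spectral weight.

## 5 The Operator Causes the Obstruction

For $\tau>0$, let $A_\tau=(D+\tau I)^{-1/2}A_{\rm adj}(D+\tau I)^{-1/2}$, where $D$ is the degree matrix. Define $R_L^\tau(\varepsilon)$ using $A_\tau$ in place of $A$.

**Proposition 5.1.** *If $d\theta^2>1$, there are $\tau,c,C>0$ such that*
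$$R^\tau_L(\varepsilon)\ge c\qquad\text{for all }\varepsilon\le\tfrac12\text{ and }L\ge C\log(1/\varepsilon).$$
*For $d\ge2$ one may take $\tau=d-1$.*

The predictor is a polynomial filter, so initial residual connections realize it. A layer with $A_\tau$ is a sum aggregation combined with node-wise multiplication by a function of the degree. General non-linear message passing can perform this operation. Linearization therefore discards an ability that decides whether weak features can be used at all.

## 6 Discussion

Preventing collapse and benefiting from depth are different properties. For the two standard operators, the obstruction survives every choice of residual connections, normalization and weights in (1).

The results have limits. They concern correlation and squared error, and do not bound accuracy after a non-linear readout. The graph size tends to infinity before the depth does. We obtain no rate in $\varepsilon$, and for large $d$ we expect the effect to appear only at very small $\varepsilon$. Normalization with added self-loops, and layers that use precomputed eigenvectors, are not covered.

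## A Further Background Materials

### A.1 The limiting tree

The graph converges locally to a Poisson$(d)$ Galton–Watson tree with root $o$. On this tree $\mathbb E[y_oy_v\mid\text{tree}]=\theta^{|v|}$, where $|v|$ is the depth of $v$. Ball sizes have bounded moments, so the empirical spectral moments converge in probability, and
$$\int t^l\,d\mu_y=\mathbb E\sum_v(A^l)_{ov}\theta^{|v|}.$$
The measure $\mu$ is the case $\theta=0$. A graph has at most $\sum_v(\deg v)^l$ walks of length $l$ (Fiol & Garriga, 2009), so Carleman's condition holds and the moments determine the measures.

Since trees are bipartite, $\mu$ is symmetric, and replacing $\theta$ by $-\theta$ reflects $\mu_y$. **We assume $\theta\ge0$ from now on.**

Let $\mathbb H$ be the open upper half-plane and $\overline{\mathbb H}=\mathbb H\cup\mathbb R$. For $z\in\mathbb H$ put $\eta=\operatorname{Im}z$. Let $m(z)=\int(t-z)^{-1}d\mu$, and define $m_y$ likewise.

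Consider a rooted tree with potentials $Y_v$ satisfying $\operatorname{Im}Y_v\ge\eta$, and let $G=(A_{\rm adj}-\operatorname{diag}Y)^{-1}$. Schur complements give
$$V_v=-\Big(Y_v+\sum_{i\text{ child of }v}V_i\Big)^{-1},\qquad G(o,o)=V_o,\qquad G(o,v)=-G(o,\operatorname{parent}(v))V_v.$$
On our infinite trees these quantities are limits of finite truncations, with arbitrary values in $\overline{\mathbb H}$ at the cut. For $\eta>2d$ this follows by contraction. It follows in general by shifting all potentials by a complex parameter and applying Vitali's theorem.

Take $Y_v=zq_v$. The value $V=V(z)$ at a non-root vertex then satisfies
$$V=-1/U,\qquad U=z+S,\qquad S=\sum_{i=1}^N(\kappa z+V_i),\tag{3}$$
where $N\sim\text{Poisson}(d)$ and the $V_i$ are independent copies of $V$. The function $q_oG(o,o)$ is the Stieltjes transform of a random probability measure $\mu_o$, and $\mathbb E\mu_o=\mu$.

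We often use the Mecke formula. It says that the expectation of a sum over Poisson$(d)$ children equals $d$ times the expectation with one distinguished child added.

### A.2 Swept laws

For $\zeta\in\overline{\mathbb H}$, let $P_\zeta$ be the Cauchy law with center $\operatorname{Re}\zeta$ and scale $\operatorname{Im}\zeta$. It is a point mass when $\zeta$ is real. The *swept law* of a random $\zeta$ is $\mathbb EP_\zeta$.

Let $\mathcal A$ be the class of bounded continuous functions on $\overline{\mathbb H}$ that are analytic in $\mathbb H$. For $f\in\mathcal A$ we have $f(\zeta)=\int f\,dP_\zeta$. Hence $\mathbb Ef(\zeta)$ depends only on the swept law.

Moreover, $P_\zeta*P_{\zeta'}=P_{\zeta+\zeta'}$, and $v\mapsto-1/v$ sends $P_\zeta$ to $P_{-1/\zeta}$. The swept law $\nu_z$ of $V(z)$ therefore solves the real recursion
$$V=-1/U,\qquad U=a+\sum_{i=1}^N(b_i+V_i),\tag{4}$$
with independent $a\sim P_z$, $b_i\sim P_{\kappa z}$ and $V_i\sim\nu_z$.

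### A.3 Analytic families

A family $(\sigma_z)$ of finite positive measures on $\mathbb R$, indexed by a domain in $\mathbb H$, is *analytic* if $z\mapsto\int f\,d\sigma_z$ is analytic for all $f\in\mathcal A$. Its total mass is then constant. Examples are constant families, and the swept laws of $V(z)$ or $S(z)$ restricted to an event that does not depend on $z$.

Suppose a locally uniformly bounded function is analytic in $z$ and belongs to $\mathcal A$ in each remaining variable. Its integral against a product of analytic families is analytic in $z$, by Hartogs' theorem. In particular, convolution preserves analytic families. So does pushing forward by $v\mapsto-1/v$ when there is no mass at zero: approximate by $-1/(v+i/k)$.

## B Proofs

### B.1 Proof of Theorem 4.1 and of (2), assuming $\mu_y\ll\mu$

Rotate the feature columns so that the first is $x=\varepsilon y+\xi$ and the others are pure noise. For polynomials $f,f_1$, local convergence and Gaussian variance bounds give
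$$\tfrac1n\langle f(A)x,f_1(A)x\rangle\to\int ff_1\,(\varepsilon^2d\mu_y+d\mu),\qquad \tfrac1n\langle y,f(A)x\rangle\to\varepsilon\int f\,d\mu_y.$$
The blocks of $\operatorname{Kr}_L$ generated by the other columns and by $\mathbf 1$ are asymptotically orthogonal to each other, to this block and to $y$. For $\mathbf 1$ this uses the symmetry $y\mapsto-y$.

The limiting Gram matrix is nonsingular. Indeed, star and path components give infinite support to $\mu$ and to the limiting spectral measure of $\mathbf 1$. The normalized squared projection of $y$ on $\operatorname{Kr}_L$ therefore converges to
$$R_L(\varepsilon)=\max_{\deg f\le L}\Big[\int(2f-f^2)\,d\mu_y-\varepsilon^{-2}\int f^2\,d\mu\Big].\tag{5}$$
The same argument applies to $A_\tau$.

If $d\mu_y=g\,d\mu$, maximizing the integrand pointwise gives (2). Dominated convergence then gives Theorem 4.1. ∎

Sections B.2–B.6 prove that $\mu_y\ll\mu$.

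### B.2 Exceptional frequencies

Starting from the zero function, generate rational functions of $z$ by the operations
$$(v_1,\dots,v_k)\longmapsto-\Big(z+\sum_{i\le k}(\kappa z+v_i)\Big)^{-1},\qquad k\ge0.\tag{6}$$
Every denominator has rational coefficients and maps $\mathbb H$ into $\mathbb H$. The set $\mathcal E$ of all their zeros is thus a countable set of real algebraic numbers.

Let $J=\mathbb R$ if $\kappa=0$, and $J=(-1,1)$ if $\kappa=1$. We use one elementary fact.

$(*)$ An additive subsemigroup of $\mathbb R$ is dense if it contains a negative number and a convergent sequence of distinct positive numbers.

Indeed, a closed subsemigroup containing both signs is a group, and this one is not discrete.

**Lemma B.1.** *Every $E\in\mathcal E$ is an atom of $\mu$.*

*Proof.* Every finite tree has positive probability, so it suffices to show that $E$ is an eigenvalue of $A$ on some finite tree. Suppose it is not. Then $E\neq0$.

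No finite tree has $U(E)=0$. Otherwise, joining two copies of a minimal such tree to a new vertex would give an antisymmetric eigenvector. For $\kappa=0$ this is already a contradiction, since zero inputs in (6) can be dropped.

Let $\kappa=1$. The following argument is in the spirit of Salez (2015). By induction, all denominators are odd functions of $z$ and are at least $z$ for real $z\ge1$. Hence all conjugates of $E$ lie in $(-1,1)$, and the conjugates $k_1,\dots,k_e$ of $k=E^{-2}$ are real and exceed $1$. Use them to embed $\mathbb Q(k)$ in $\mathbb R^e$.

For a finite rooted tree $T$, put $\xi_T=1+V_T(E)/E$. Then
$$\xi_T=1-\frac{k}{1+\sum_i\xi_{T_i}},$$
where the $T_i$ are the subtrees at the children of the root. The closure of the set of these vectors contains $1-k$ (a leaf) and $1$ (a limit of stars). It therefore contains $1-k/l$ for all integers $l\ge1$.

Let $u$ be $1$ plus a finite sum of the vectors $1-k/l$. Then $u=\alpha-\beta k$ with $\alpha\ge1$. By $(*)$, we can make a chosen coordinate $u_i$ tend to zero from either side. In that case $\beta\ge1/(2k_i)$ eventually, so the other coordinates $u_j=u_i+\beta(k_i-k_j)$ stay away from zero. Thus the $i$-th coordinate of $1-k/u$ tends to either infinity while the others stay bounded.

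Consequently no nonzero linear functional is nonnegative on all $\xi_T$, and these vectors generate $\mathbb R^e$ as a convex cone. They lie in $\mathbb Q(k)$, so $-\xi_{\rm leaf}$ is a nonnegative rational combination of them. Clearing denominators gives a nonempty sum $\sum_i\xi_{T_i}=0$. Joining these trees to a new root gives a tree with eigenvalue $E$, a contradiction. ∎

For $\kappa=1$, the measure $\mu_y$ is supported on $[-1,1]$, and $\pm1$ are atoms of $\mu$. It therefore suffices to prove $\mu_y\ll\mu$ on a neighborhood of each point of $J\setminus\mathcal E$.

**Fix $E\in J\setminus\mathcal E$.** "Near $E$" will mean for all $z$ in some half-disc $\{|z-E|<r_0\}\cap\mathbb H$. Constants may depend on $E,d,\theta$, but not on $z$. Let $\mathbb F\subset\mathbb R$ be the countable set of values at $E$ of the functions generated by (6), including $0$.

**Lemma B.2.** *Let $z_j\to E$, and suppose $\nu_{z_j}\to\nu_0$ weakly on $\mathbb R\cup\{\infty\}$.*

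1. *In (4), $\liminf_j\mathbb P(U\in O)>0$ for every nonempty open interval $O$. The same holds with $N\sim\mathrm{Poisson}(d/2)$.*
2. *Put $x=1-\nu_0(\{0\})$ and $u=1-\nu_0(\mathbb F)$. Then $x\ge u+e^{-du}$. In particular, $dx\ge1+\log d>1$.*

*Proof.* (1) By symmetry take $E>0$. A leaf contributes $\ell=\kappa E-1/E<0$ to $S(E)$. A star with $l$ leaves contributes $\kappa E-1/(E+l\ell)$. For large $l$ these numbers are positive and distinct, and they converge. By $(*)$, finite forests give a dense set of limiting values of $U$. Each forest has positive probability.

(2) Couple the inputs $V_i$ in (4) so that they converge almost surely. With probability $e^{-du}$, all their limits lie in $\mathbb F$. The output then converges to a point of $\mathbb F\setminus\{0\}$. Hence $x=u+\nu_0(\mathbb F\setminus\{0\})\ge u+e^{-du}$. Minimizing over $u$ gives the last claim. ∎

### B.3 A Cauchy component

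**Lemma B.3.** *There is $c\in(0,1)$ such that $\nu_z\ge cP_i$ near $E$.*

*Proof.* It suffices to prove a uniform bound for large $j$ along any sequence as in Lemma B.2. Write $\nu=\nu_{z_j}$. All variables in this proof are the real ones of (4). For a probability measure $\lambda$, put $\|\lambda\|^2=\int(d\lambda/d\nu)^2d\nu$.

*Step 1: branching contracts this norm.* Let $Y$ have the law of $U+b$, with an independent $b\sim P_{\kappa z}$. The limit of $U$ is finite with probability $x$. So for large $K$ and $j$, the number $x_K=\mathbb P(|Y|\le K)$ satisfies $dx_K\ge1+\delta$, for a fixed $\delta>0$.

Put $g_y(v)=-1/(y+v)$. Let $\mathsf P\lambda$ be the law of $g_Y(v)$, where $v\sim\lambda$ and $Y$ is conditioned on $|Y|\le K$. With $f=d\lambda/d\nu$, weight the recursion (4) by
$$\Phi=\frac1{dx_K}\sum_{i\le N}f(V_i)\mathbf 1\{|U-V_i|\le K\}.$$
By the Mecke formula, the weighted output has law $\mathsf P\lambda$. Its density with respect to $\nu$ is $\mathbb E[\Phi\mid V]$. Dropping the indicators in the off-diagonal terms of $\Phi^2$ gives
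$$\|\mathsf P\lambda\|^2\le\mathbb E\Phi^2\le\frac{\|\lambda\|^2}{1+\delta}+d^2.\tag{7}$$

*Step 2: a contracting system of bounded norm.* Let $I=[|E|+1,|E|+2]$. Call a real Möbius map *admissible* if it sends $I$ into $I$ with derivative at most $1/2$ there. Let $\Gamma_1,\Gamma_2$ be independent compositions of four independent maps $g_Y$.

We claim that there is $c_0>0$ with the following property. For every $M\in\mathrm{PSL}_2(\mathbb R)$, with probability at least $c_0$ the map $\Gamma_1M\Gamma_2$ is admissible with image in the left third of $I$. The same holds for the right third.

To see this, write $M=O_1\circ(v\mapsto tv)\circ O_2$, where $0<t\le1$ and $O_1,O_2$ belong to the compact stabilizer of $i$. Choose an increasing affine map $B$ of slope at most $1/4$ that sends $[-1,|E|+3]$ into the interior of the desired third. It suffices that $O_2\Gamma_2$ be close to the identity and that $\Gamma_1O_1$ be close to $B$. The required closeness does not depend on $t$.

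Every element of $\mathrm{PSL}_2(\mathbb R)$ is a product of four maps $g_y$, since it is a product of four alternating lower and upper unipotent matrices. Lemma B.2(1) and compactness now prove the claim. Only bounded values of $Y$ are used, and we enlarge $K$ to contain them.

Compose $l\ge8$ independent maps $g_Y$ with $|Y|\le K$, and condition the result to be admissible. Call this random map $g$, and its Markov operator $\mathsf Q$. Then $\mathsf Q\lambda\le c_0^{-1}\mathsf P^l\lambda$. By (7), for a fixed large $l$,
$$\|\mathsf Q\lambda\|^2\le\tfrac12\|\lambda\|^2+C.$$
Start from $\nu$ conditioned on $I$. The iterates converge weakly to the law $\lambda_*$ of $X=\lim_rg^{(1)}\circ\dots\circ g^{(r)}(v)$, where the $g^{(r)}$ are independent copies of $g$. Lower semicontinuity gives $\|\lambda_*\|\le C$. The claim about the two thirds gives $\operatorname{Var}X\ge c$.

The matrix entries of $g$ are bounded, so $c\le g'\le1/2$ and $|g''|\le C$ on $I$. Hence all compositions have uniformly bounded distortion. Given $0<s\le1$, reveal the maps until the image of $I$ first has length at most $s$. Conditionally, $X$ lies in an interval of length at most $s$ and has variance at least $cs^2$.

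*Step 3: sums have large dimension.* This is an instance of flattening under convolution (cf. Rossi & Shmerkin, 2020). Let $Z$ be a sum of $k$ independent copies of $X$. We show that, for a fixed large $k$,
$$\mathbb P(|Z-t|\le s)\le Cs^{3/4}\qquad(t\in\mathbb R,\ s>0).\tag{8}$$
Put $\rho=k^{-1/2}$. Let $\mathcal F_r$ reveal each copy down to scale $\rho^r$, and set
$$\xi_r=\frac{\mathbb E[Z\mid\mathcal F_r]-t}{\sqrt k\,\rho^r}.$$
Then $\xi_{r+1}=(\xi_r+\Delta)/\rho$. Given $\mathcal F_r$, the variable $\Delta$ is a sum of $k$ independent centered terms bounded by $\rho$, with total variance at least $c-\rho^2$.

By Berry–Esseen, $\Delta$ falls in any interval of length $\rho$ with conditional probability at most $C\rho$. By Hoeffding's lemma, $\mathbb E[e^{10|\Delta|}\mid\mathcal F_r]\le C$. These constants do not depend on large $k$. Hölder's inequality gives
$$\mathbb E[e^{-|\xi_{r+1}|}\mid\mathcal F_r]\le e^{-|\xi_r|}\,\mathbb E\big[e^{|\Delta|}e^{-|\xi_r+\Delta|/(2\rho)}\mid\mathcal F_r\big]\le C\rho^{9/10}e^{-|\xi_r|}.$$
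Fix $k\ge|E|+2$ with $C\rho^{9/10}\le\rho^{3/4}$. Then $\mathbb Ee^{-|\xi_r|}\le\rho^{3r/4}$. Since $|Z-t|\le\rho^r$ implies $|\xi_r|\le(k+1)/\sqrt k$, we obtain (8).

*Step 4: inversion gives Fourier decay.* This use of curvature goes back to Kaufman (1984). In (4), condition on $N=2k$ and on $\omega=a+\sum b_i$ being within $1$ of $E+2k\kappa E$. Reweight each input to have law $\lambda_*$. The output is
$$-1/(\omega+Z+Z')\in[-1,0],$$
where $Z'$ is an independent copy of $Z$. Its law $\lambda^\sharp$ satisfies $\|\lambda^\sharp\|\le C\|\lambda_*\|^{2k}\le C$.

Fix $\omega$ and $t\ge1$. On the interval $kI$ define $F(v)=\mathbb Ee^{-it/(\omega+v+Z')}$. Expand $|F|^2$ using independent copies $Z',Z''$. The resulting phase has a monotone derivative of modulus at least $ct|Z'-Z''|$. Integration by parts and (8) give
$$\int_{kI}\big(|F|^2+t^{-2}|F'|^2\big)\le C\,\mathbb E\min\Big(1,\frac1{t|Z'-Z''|}\Big)\le Ct^{-3/4}.$$
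Partition $kI$ into intervals of length comparable to $1/t$. On each of them, $\sup|F|^2\le Ct\int(|F|^2+t^{-2}|F'|^2)$. Applying (8) again gives $\mathbb E|F(Z)|^2\le Ct^{-1/2}$. Hence $|\widehat{\lambda^\sharp}(t)|\le C|t|^{-1/4}$.

*Step 5: a density lower bound.* The measure $(\lambda^\sharp)^{*9}$ has a uniformly Lipschitz density supported on $[-9,0]$. This density is at least $1/18$ on some interval $[t_j-\delta_1,t_j+\delta_1]$, with $\delta_1>0$ fixed.

Restrict $\lambda^\sharp$ to the set where $d\lambda^\sharp/d\nu\le C_1$, obtaining $\lambda'\le C_1\nu$. This removes mass at most $C/C_1$. For large fixed $C_1$, the density of $(\lambda')^{*9}$ is therefore at least $1/36$ on that interval, outside a set of length $\delta_1/4$. Convolving this measure with itself gives
$$\nu^{*18}\ge c\,\mathrm{Leb}\quad\text{on }[2t_j-\delta_1,2t_j+\delta_1].$$

Split the inputs of (4) into two Poisson$(d/2)$ groups, and require the first to have size $18$. Lemma B.2(1), applied to the second group, shows that the law of $U$ is at least $c_{K'}\mathrm{Leb}$ on each interval $[-K',K']$.

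Inversion now gives $\nu$ a density at least $c/v^2$ for $|v|\ge1$. The event $N=1$ gives $U$ the same kind of lower bound outside a bounded interval. So the law of $U$ dominates $cP_i$. Since $P_i$ is invariant under $v\mapsto-1/v$, so does $\nu$. ∎

Considering roots of degree one gives
$$\operatorname{Im}m(z)\ge de^{-d}c\operatorname{Im}\frac{-1}{z+i}.$$
By Stieltjes inversion,
$$\mu\ge c'\,\mathrm{Leb}\quad\text{on a neighborhood of }E.\tag{9}$$

### B.4 Infinite subtrees are almost entirely Cauchy

**Lemma B.4.** *For every $\delta>0$ there is $K$ such that $\nu_z(|v|>K)\le\delta$ near $E$.*

*Proof.* We show that $\nu_0(\{\infty\})=0$ for every limit as in Lemma B.2. Let $\alpha$ be the mass of the non-atomic part of $\nu_0$. Then $0<\alpha\le u$, by Lemma B.3.

In the coupling of Lemma B.2, call an input *diffuse* if its limit is not an atom of $\nu_0$. The diffuse inputs are independent of the others. Their total contribution to $U$ has a finite limit, which is non-atomic if there is at least one such input. Along a subsequence, the rest of $U$ converges in law on $\mathbb R\cup\{\infty\}$, and its limit is finite with probability $x$. Therefore
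$$\alpha\ge x(1-e^{-d\alpha}).$$

Suppose that $de^{-d\alpha}\ge1$. Lemma B.2 gives $dx\ge du+e^{-d(u-\alpha)}\ge1+d\alpha$. Then $d\alpha\ge(1+d\alpha)(1-e^{-d\alpha})$, which means $e^{d\alpha}\le1+d\alpha$. This is false, so $de^{-d\alpha}<1$.

Let $u'=u-\alpha$ be the mass of the atoms outside $\mathbb F$, including $\infty$. If some input is diffuse, the limiting output has no atom except possibly $0\in\mathbb F$. If all limiting inputs lie in $\mathbb F$, so does the output. Hence
$$u'\le e^{-d\alpha}(1-e^{-du'})\le de^{-d\alpha}u',$$
and $u'=0$. ∎

An event can have small probability at each $z$ and still carry much of the spectral weight. The next lemma gives the stronger control that we need.

**Lemma B.5.** *Let $\zeta_z\in\overline{\mathbb H}$ be random variables whose swept laws $\sigma_z$ form an analytic family. Put $w_K(v)=v^2/(K^2+v^2)$, and suppose $\int w_K\,d\sigma_z\le\delta$ for all $z$. Then $\mathbb E[P_{\zeta_z};|\zeta_z|\ge2K]$ is dominated by an analytic family of mass $14\delta$.*

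*Proof.* The positive measures
$$\sigma'_z=w_K\sigma_z+\Big(\delta-\int w_K\,d\sigma_z\Big)P_{iK}$$
have mass $\delta$. For $f\in\mathcal A$,
$$\int f\,d\sigma'_z=\delta f(iK)+\int\big(f-f(iK)\big)w_K\,d\sigma_z.$$
The last integrand belongs to $\mathcal A$, because its pole at $iK$ is removable. So $(\sigma'_z)$ is analytic.

If $|\zeta|\ge2K$, the density of $P_\zeta$ on $[-K,K]$ is at most $1/(\pi K)$. Hence $P_\zeta\le2w_KP_\zeta+2P_{iK}$ and $\int w_K\,dP_\zeta\ge1/6$. The latter bound gives $\mathbb P(|\zeta_z|\ge2K)\le6\delta$. Thus $2\sigma'_z+12\delta P_{iK}$ is the required family. ∎

Let $p$ be the extinction probability of the tree. Then $p=e^{-d(1-p)}$ and $dp<1$. Let $\nu_z^\infty$ and $\sigma_z^\infty$ be the swept laws of $V$ and $S$ restricted to infinite trees. Both are analytic families of mass $1-p$.

Call a family *$r$-regular* if, near $E$, it has the form
$$\int P_\zeta\,\alpha_z(d\zeta)+\varrho_z.$$
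Here $\alpha_z\ge0$ must be supported in a fixed compact subset of $\mathbb H$, and $\varrho_z\ge0$ must be dominated by an analytic family of mass at most $r$.

**Lemma B.6.** *The family $\sigma_z^\infty$ is $r$-regular for every $r>0$.*

*Proof.* Consider a vertex with two children, the first of which has an infinite subtree. Apply Lemma B.4 to the first child and Lemma B.3 to the second. This gives $\nu_z^\infty\ge cP_i$ near $E$. So $\nu_z^\infty$ is $(1-p-c)$-regular.

Suppose that $\nu_z^\infty$ is $r$-regular. Without changing swept laws, realize each input in (3) in one of three ways: as the value of a finite tree, as a point drawn from $\alpha_z$, or as a real number drawn from $\varrho_z$.

The part of $\sigma_z^\infty$ with no input of the second kind is dominated by a sum of convolutions of analytic families. Its total mass is at most
$$e^{-d}e^{dp}(e^{dr}-1)=p(e^{dr}-1).$$
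If there is an input of the second kind, then $\operatorname{Im}S$ is bounded below. In that case either $S$ lies in a fixed compact subset of $\mathbb H$, or $|S|\ge2K$. By Lemmas B.4 and B.5, the latter part has an analytic majorant of arbitrarily small mass, once $K$ is large and the half-disc is small.

Thus $\sigma_z^\infty$ is $r'$-regular for every $r'>p(e^{dr}-1)$. The same then holds for $\nu_z^\infty$, because $V=-1/(z+S)$.

The map $r\mapsto p(e^{dr}-1)$ is increasing and strictly convex, with fixed points $0$ and $1-p$. Its iterates from $1-p-c$ tend to zero. Finitely many steps therefore reach any given $r>0$. ∎

### B.5 An absorbing model with the same response

Fix $z$ near $E$. By Lemma B.3, there is a variable $\widehat V\in\mathbb R\cup\{i\}$ with swept law $\nu_z$ and $\mathbb P(\widehat V=i)=c$.

The *absorbing tree* is a Poisson$(d\theta)$ Galton–Watson tree in which every vertex also carries Poisson$(d(1-\theta))$ *stubs*. The stubs have independent values distributed as $\widehat V$, and they count toward the degree in $q_v$. The potential at $v$ is $zq_v$ plus the sum of its stub values. Put $s_v=\sqrt{q_v}$.

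Each vertex has Poisson$(d)$ inputs in total. Truncate the tree, placing independent copies of $V(z)$ at the cut, and argue by induction. This shows that the non-root values $V_v$ again have swept law $\nu_z$, and that $\mathbb E[q_oG(o,o)]=m(z)$.

**Lemma B.7.** *There are square-integrable variables $h_v$, given by a common function of the subtree at each non-root vertex $v$, such that*
$$h_v=V_v\Big(s_v-\sum_{i\text{ child of }v}h_i\Big),\qquad m_y(z)=\mathbb E\Big[s_oG(o,o)\Big(s_o-\sum_{i\text{ child of }o}h_i\Big)\Big].\tag{10}$$
*Uniformly near $E$,*
$$\mathbb E\frac{|h_v|^2}{|V_v+i|^2}\le C\big(1+\operatorname{Im}m_y(z)\big).\tag{11}$$

*Proof.* Attach stubs in the same way to an Erdős–Rényi graph with edge probability $d\theta/n$. Let $M_n$ be its adjacency matrix minus the diagonal matrix of potentials. For $\operatorname{Im}\zeta>-\eta$, put $u_n(\zeta)=(M_n-\zeta)^{-1}s$. Then $\|u_n(\zeta)\|\le\|s\|/\eta'$, where $\eta'=\eta+\operatorname{Im}\zeta$.

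*Locality when $\eta'>2d$.* Suppose that the $(r+1)$-ball around a uniform vertex $o$ is a tree. By the resolvent identity, solving the system on the $r$-ball only changes the value at $o$ by at most
$$(\eta')^{-r-1}\sum_{\operatorname{dist}(o,v)=r+1}|u_{n,v}|.$$
By exchangeability and Cauchy–Schwarz, this has expectation at most $C(d/\eta')^r$ for large $n$. So $u_{n,o}(\zeta)$ converges, jointly with the marked balls, to the $L^2$-convergent series $u(\zeta)=\sum_vG_\zeta(o,v)s_v$ on the absorbing tree. Here $G_\zeta$ uses the potentials shifted by $\zeta$.

The same argument in the block model gives, for $\eta>2d$,
$$m_y(z)=\mathbb E\sum_v\theta^{|v|}s_oG(o,v)s_v\tag{12}$$
on the original Poisson$(d)$ tree.

*Identification of the response.* The function $s^\top M_n^{-1}s$ belongs to $\mathcal A$ in each stub value. So $\beta_n(z)=\mathbb E[s^\top M_n^{-1}s]/n$ is unchanged if the stubs are replaced by independent copies of $V(z)$. In that form, $\beta_n$ is analytic on all of $\mathbb H$ and bounded by $1/\eta$.

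Keep each edge of the original tree with probability $\theta$. The root cluster is a Poisson$(d\theta)$ tree, and the deleted edges act on it as stubs with values $V(z)$. A vertex $v$ belongs to the cluster with probability $\theta^{|v|}$. By (12), $\beta_n(z)\to m_y(z)$ for $\eta>2d$. Vitali's theorem extends this convergence to all $z\in\mathbb H$.

*Continuation to $\zeta=0$.* Return to the stubs $\widehat V$ at our fixed $z$. Let $F$ be a bounded function of a finite marked ball. By locality and Vitali's theorem, $\mathbb E[Fu_{n,o}(\zeta)]$ converges throughout $\operatorname{Im}\zeta>-\eta$. The limit is bounded by $C\|F\|_2/\eta'$. Such functions $F$ are dense in $L^2$, so $u(\zeta)$ extends to an $L^2$-valued analytic function on this half-plane. Approximating $s_o$ in $L^2$ gives $\mathbb E[s_ou(0)]=m_y(z)$.

For large $\operatorname{Im}\zeta$, define $h_v(\zeta)$ by the corresponding series on the subtree at $v$. Let $\Omega$ be the event that the root has exactly one child $v$ and exactly one stub, with value $i$. Since $\theta<1$, this event has a fixed positive probability when $\theta>0$. On $\Omega$,
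$$h_v(\zeta)=s_o+\big(2^\kappa z+\zeta+i+V_v(\zeta)\big)u(\zeta).\tag{13}$$
This formula continues $h_v$ analytically in $L^2$. The recursions for $h_v$ and $u$ hold for large $\operatorname{Im}\zeta$, hence also at $\zeta=0$. This proves (10).

*Conservation of energy.* Taking imaginary parts in $M_nu_n(0)=s$ gives
$$\operatorname{Im}\big(s^\top u_n(0)\big)\ge\sum_{v\text{ with a stub equal to }i}|u_{n,v}(0)|^2.$$
Test against functions $F$ supported on $\Omega$ and let $n\to\infty$. We obtain $\mathbb E[|u(0)|^2;\Omega]\le\operatorname{Im}m_y(z)$. Together with (13), this gives (11).

For $\theta=0$, take $h_v=V_vs_v$, and both claims are immediate. ∎

### B.6 Proof of Theorem 4.2

*Step 1: expansion along a path.* For $r\ge1$, let $G_r$ be the inverse of the adjacency matrix of the path $0,\dots,r$ minus
$$\operatorname{diag}(U_0,Y_1,\dots,Y_{r-1},U_r).$$
The endpoint data $(q_0,U_0)$ and $(q_r,U_r,h)$ come from independent non-root vertices of the absorbing tree, with $U=-1/V$. The $Y_j$ are independent and have the form $(1+\kappa)z+S_j$, where $S_j$ has the same swept law as $S$ in (3).

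Write $\mathbb E'$ for expectation over the endpoints, and put
$$a_r=\mathbb E'[s_0G_r(0,r)s_r],\qquad b_r=-\mathbb E'[s_0G_r(0,r-1)h].$$
The recursions (10) and the Mecke formula give
$$m_y=m+d\theta\,b_1,\qquad b_r=a_r+d\theta\,\mathbb E_{Y_r}b_{r+1}.\tag{14}$$
Initially, (14) holds with $S_r$ taken from the absorbing tree. But $b_{r+1}$ belongs to $\mathcal A$ as a function of $S_r$. We may therefore use any realization of the $S_j$ with the correct swept law.

*Step 2: a stopping rule.* Given $\delta>0$, Lemma B.6 lets us realize each $S_j$ together with one of three letters.

- **F:** $S_j$ is the value of a finite forest whose size is at most a fixed bound. This has probability at most $p$.
- **C:** $S_j$ lies in a fixed compact subset of $\mathbb H$. The swept law of this part is dominated by the analytic family $\sigma_z^\infty$, of mass $1-p$.
- **R:** everything else, including larger finite forests. The swept law of this part is dominated by an analytic family of mass $\delta$.

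Give these letters the weights $p$, $1-p$ and $\delta$, and give a word the product of the weights of its letters. A *shield* is a consecutive string $\mathrm{CF}\cdots\mathrm{FC}$ of length at most $l$, possibly with no F.

A word of length $l$ without a shield contains an R or has at most one C. The total weight of such words is at most
$$l\delta(1+\delta)^{l-1}+(l+1)p^{l-1}.$$
Since $dp<1$, we can choose $l$, and then $\delta$, so that this is at most $d^{-l}/2$.

Let $T$ be the first $r$ for which the sites $1,\dots,r-1$ contain a shield. Let $\gamma_r$ be the total weight of words on these sites with $T\ge r$. Splitting words into blocks of length $l$ gives
$$\mathbb P(T\ge r)\le\gamma_r,\qquad\sum_rd^r\gamma_r<\infty.\tag{15}$$
For fixed $z$, the $b_r$ are uniformly bounded. Iterating (14) and using (15) to discard the remainder gives
$$m_y=m+\mathbb E\Big[\sum_{1\le r<T}(d\theta)^ra_r+(d\theta)^Tb_T\Big].\tag{16}$$

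*Step 3: the stopped term.* Suppose $T=r$, with the shield on the sites $j_0,\dots,r-1$. Put $V_r=-1/U_r$ and $V_j=-1/(Y_j+V_{j+1})$. Then
$$G_r(0,r-1)=G_r(0,j_0)\prod_{j_0<j<r}(-V_j).$$
Site $r-1$ has letter C. So $|V_{r-1}|\le C/|V_r+i|$, and $V_{r-1}$ lies in a fixed compact subset of $\mathbb H\cup\{0\}$.

At $z=E$, an F step maps $\mathbb H$ into $\mathbb H$ and $\mathbb F$ into $\mathbb F$, with nonzero denominator. There are finitely many possible F strings in a shield. By compactness, after shrinking the half-disc, all the remaining factors $V_j$ are bounded.

Finally, $\operatorname{Im}G_r(0,0)\ge|G_r(0,j_0)|^2\operatorname{Im}Y_{j_0}$, and $\operatorname{Im}Y_{j_0}$ is bounded below. Cauchy–Schwarz and (11) give
$$|b_r|^2\le C(1+\operatorname{Im}m_y)\,\mathbb E'[q_0\operatorname{Im}G_r(0,0)]\quad\text{on }\{T=r\}.$$

Define
$$I_r(z)=\mathbb E\big[q_0\operatorname{Im}G_r(0,0)+q_r\operatorname{Im}G_r(r,r);\ T\ge r\big].$$
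The matrix $\operatorname{Im}G_r$ is positive semidefinite, so $\mathbb E[|\operatorname{Im}a_r|;T>r]\le I_r$. Put $\mathcal I=\sum_rd^rI_r$. Equations (15) and (16), with another application of Cauchy–Schwarz, yield
$$\operatorname{Im}m_y\le\operatorname{Im}m+\mathcal I+C(1+\operatorname{Im}m_y)^{1/2}\mathcal I^{1/2}.$$
Consequently, near $E$,
$$\operatorname{Im}m_y\le C\Big(1+\operatorname{Im}m+\sum_rd^rI_r\Big).\tag{17}$$

*Step 4: two bounds on $I_r$.* First drop the restriction $T\ge r$, and use swept laws to return to the original tree. Let $N_r$ be the size of its $r$-th generation. The Mecke formula and the symmetry of the path give
$$d^rI_r(z)\le2\,\mathbb E[N_rq_o\operatorname{Im}G(o,o)].\tag{18}$$
The expectation on the right is the imaginary part of the Stieltjes transform of $\mu^{(r)}=\mathbb E[N_r\mu_o]$. This finite measure is absolutely continuous with respect to $\mu=\mathbb E\mu_o$.

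For the second bound, keep the restriction and sum over the allowed words. Replace the endpoints by those of the original tree. At each C or R site, sweep the potential and replace its measure by the analytic majorant. The integrand is nonnegative, so this can only increase the integral.

By Section A.3, the result is a nonnegative harmonic function $H_r$ on a half-disc that does not depend on $r$. It satisfies
$$I_r(z)\le H_r(z)\le C\gamma_r/\eta.$$
Let $O$ be the middle third of the diameter of this half-disc, and fix an interior point $z_*$ above $E$. For small $\eta$, apply the Poisson formula in a slightly smaller half-disc shifted up by $i\eta$. Its Poisson kernel at $z_*$ is bounded below on $O+i\eta$. Hence
$$\int_OI_r(t+i\eta)\,dt\le CH_r(z_*)\le C\gamma_r.\tag{19}$$

*Step 5: conclusion.* Let $0\le f\le1$ be continuous with compact support in $O$, and fix $r_1$. Integrate (17) against $f$. Use (18) for $r\le r_1$ and (19) for $r>r_1$, and let $\eta\to0$. We obtain
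$$\int f\,d\mu_y\le C\int f\,d\Big(\mathrm{Leb}+\mu+\sum_{r\le r_1}\mu^{(r)}\Big)+C\sum_{r>r_1}d^r\gamma_r.$$
By (9), we may assume that the measure in parentheses is absolutely continuous with respect to $\mu$ on $O$.

Let $f$ decrease to the indicator of a compact $\mu$-null subset of $O$, and then let $r_1\to\infty$. By (15), that set is $\mu_y$-null. Inner regularity gives $\mu_y\ll\mu$ on $O$. Together with Section B.2, this proves the theorem. ∎

### B.7 Proof of Proposition 5.1

In this section $\mu$ and $\mu_y$ refer to $A_\tau$. Put $r=\sqrt{1+\tau}$ and $\Lambda=d\theta>\sqrt d$.

*The noise spectrum.* On each edge of a rooted tree, apply
$$2|f(\text{parent})f(\text{child})|\le f(\text{parent})^2/r+rf(\text{child})^2.$$
Summing gives $|\langle f,A_{\rm adj}f\rangle|\le\langle f,(D+\tau)f\rangle/r$. So $\mu$ is supported on $[-1/r,1/r]$.

*The label spectrum.* We use the test function of Stephan & Zhu (2025). Let the operators act on functions of the rooted labelled tree by moving the root. By unimodularity, $A_\tau$ is a self-adjoint contraction on the resulting $L^2$ space.

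The martingale $\phi_k=\Lambda^{-k}\sum_{|v|=k}y_v$ converges to a limit $\phi$ in $L^2$, also with the weight $D=\deg o$. Conditioning on the first generation gives
$$M:=\mathbb E\phi^2=(1-d/\Lambda^2)^{-1},\qquad\mathbb E[(D-1)\phi^2]=dM+1.$$
For $k\ge2$ we have $A_{\rm adj}\phi_k=\Lambda\phi_{k+1}+(D-1)\phi_{k-1}/\Lambda$. Hence
$$r\,\mathbb E[\phi_kA_{\rm adj}\phi_k]-\mathbb E[(D+\tau)\phi_k^2]\longrightarrow\frac{M(\Lambda-r)}{\Lambda}\Big(r\Lambda-d-1+\frac d{\Lambda^2}\Big).$$
At $r=\Lambda$, the last factor equals $(\Lambda^2-d)(1-\Lambda^{-2})>0$. So the limit is positive for $r$ slightly below $\Lambda$. At $r=\sqrt d$, that factor equals $(\Lambda-r)\big(r-(\Lambda+r)/\Lambda^2\big)$, which is positive when $d\ge2$.

Fix such an $r$ and a large $k$. Then $F=(D+\tau)^{1/2}\phi_k$ has Rayleigh quotient above $1/r$. Discard from its defining sum all paths that contain a vertex of degree above a large constant. The quotient remains some $\varrho>1/r$. Now $F=\sum_va(o,v)y_v$ with $0\le a(o,v)\le C(A_\tau^k)_{ov}$.

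All label correlations are nonnegative. For even $j$, Jensen's inequality therefore gives
$$\|F\|^2\varrho^j\le\langle F,A_\tau^jF\rangle\le C^2\int t^{j+2k}\,d\mu_y.$$
Thus $\mu_y(|t|\ge t_2)>0$ whenever $t_2<\varrho$.

*The filter.* Choose $1/r<t_1<t_2<\varrho$. On $[-1,1]$ define the polynomial
$$f(t)=\mathbb P\big(\mathrm{Binomial}(l,t^2)\ge lt_1^2\big),$$
which has degree at most $2l$ and takes values in $[0,1]$. By Hoeffding's inequality, $f\le e^{-c_1l}$ on the support of $\mu$. For large $l$, also $f\ge1/2$ where $|t|\ge t_2$. By (5),
$$R^\tau_{2l}(\varepsilon)\ge\tfrac34\,\mu_y(|t|\ge t_2)-\varepsilon^{-2}e^{-2c_1l}.$$
Taking $l$ to be a sufficiently large multiple of $\log(1/\varepsilon)$ completes the proof. ∎
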